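# Distribution-Free Convergence of the Kernel Gain Approximation in the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel algorithm of Taghvaei and Mehta computes the gain of the feedback particle filter from a fixed-point equation on $N$ particles. At a fixed bandwidth, its convergence has been established for compactly supported densities, and the unbounded case has been recorded as open. This paper proves almost sure convergence of the gain, locally uniformly with all derivatives, for *every* probability measure on $\mathbb R^d$ and every integrable observation function. The rate $N^{-1/2}$ and a functional central limit theorem follow under a condition on the measure that is implied by the Poincaré inequality. The customary zero-mean normalization of the solution is shown to be more fragile than the gain. For densities proportional to $e^{-|x|^\alpha}$, it is consistent if and only if $\alpha>2/3$.

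## I. Introduction

The subject of this paper is the sampling error of a numerical method used in nonlinear filtering. A hidden state $X_t\in\mathbb R^d$ and a scalar observation $Z_t$ are modeled by
$$dX_t=a(X_t)\,dt+dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,$$
with independent Wiener processes $B$ and $W$. The feedback particle filter [1] represents the posterior by particles
$$dX^i_t=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X^i_t)\circ\Big(dZ_t-\tfrac12\big(h(X^i_t)+\hat h_t\big)dt\Big).$$
The gain $\mathsf K_t$ is the gradient of the solution of $-\nabla\cdot(\rho\nabla\phi)=(h-\hat h_t)\rho$. Here $\rho$ is the conditional density of a particle and $\hat h_t$ is the mean of $h$ under $\rho$. Only samples from $\rho$ are available.

Taghvaei and Mehta [2] replaced this Poisson equation by a fixed-point equation for the diffusion map [3] with bandwidth $\epsilon$. Their main theorem concerns smooth bounded perturbations of a Gaussian and $h\in L^2$. It states that, for fixed $\epsilon$, the empirical zero-mean solution converges almost surely and uniformly on compact sets $\Omega$. The proof is a sketch that treats the operators as acting on $C(\Omega)$, so it does not control particles outside $\Omega$.

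An $N^{-1/2}$ estimate was announced in [4]. The journal version [5] describes the conference arguments as preliminary or formal. It gives a rigorous analysis of the bias as $\epsilon\to0$, and proves convergence of the empirical solution on compact domains. Pathiraja and Stannat [6] analyze the filter up to a stopping time that keeps the kernel degrees bounded below. They list convergence of the fixed-point equation on unbounded domains as an open question [6, Sec. 1.3].

The contributions of this paper are three results for an arbitrary fixed $\epsilon>0$:

1. The gain converges with no assumption on the distribution and with $h\in L^1$ (Theorem 1). Independence of the particles can be replaced by weak convergence.
2. The error is of order $N^{-1/2}$ and asymptotically Gaussian (Theorem 2). This holds for $h\in L^p$, $p>4$, and a class of measures that includes all those with a Poincaré inequality.
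3. The zero-mean solution has a sharp tail threshold (Theorem 3). Beyond it, this solution diverges although the gain obeys the central limit theorem.

Related fixed-bandwidth results for graph Laplacian spectra are due to von Luxburg, Belkin and Bousquet [7] and to Divol [8]. Both concern bounded spaces. For general Markov chains, Glynn and Meyn [9] derive continuity of the Poisson solution from a Lyapunov condition. Theorem 1 uses neither a Lyapunov function nor a spectral gap. Its tools are Nummelin's splitting [10] and Neveu's idea of functions with bounded potential [11]. The new ingredient is a covering argument that bounds the potential of the transition density uniformly in $N$.

Sec. II sets up the problem, and Secs. III–V present the three results. All proofs are in the Appendix.

## II. Mathematical Preliminaries

Let $\mu$ be a Borel probability measure on $\mathbb R^d$ with support $E$, and write $\mu(F)=\int F\,d\mu$. With $g(x,y)=e^{-|x-y|^2/4\epsilon}$, define
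$$q(x)=\int g(x,y)\,\mu(dy),\quad w=q^{-1/2},\quad \nu=w\mu,\quad r(x)=\int g(x,y)\,\nu(dy).$$
The Markov operator of [2] is
$$TF(x)=\frac1{r(x)}\int g(x,y)F(y)\,\nu(dy).$$
It is reversible for $\pi=r\nu=n\mu$, where $n=rw$ is bounded (see (4) below). Put $\hat F=\pi(F)/\pi(1)$. For a real-valued Borel function $h\in L^1(\mu)$, the fixed-point equation and its gain are
$$\phi=T\phi+f,\qquad f=\epsilon(h-\hat h),\qquad \mathsf K=\nabla T\phi. \tag{1}$$

A subscript $N$ means that $\mu$ is replaced by $\mu_N$ in all definitions. Unless stated otherwise, $\mu_N=N^{-1}\sum_{i\le N}\delta_{X^i}$, where $X^1,X^2,\dots$ are i.i.d. with law $\mu$. On the particles, (1) is then the linear system $\Phi=\mathsf T\Phi+\epsilon(\mathsf h-\hat h_N)$ of the kernel algorithm, and
$$\mathsf K_N(X^i)=\frac1{2\epsilon}\sum_j\mathsf T_{ij}\Phi_j\Big(X^j-\sum_k\mathsf T_{ik}X^k\Big).$$
Equation (1) extends $\Phi$ to a function $\phi_N$ on $\mathbb R^d$.

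**Problem statement:** Determine when, and how fast, $\phi_N$ and $\mathsf K_N$ converge to $\phi$ and $\mathsf K$.

Partition $\mathbb R^d$ into a grid of half-open cubes of side $2\sqrt\epsilon$, called *cells*. The centre of a cell $Q$ is $z_Q$, and its mass is $\mu(Q)$. The following assumptions are needed only for Theorems 2 and 3.

(i) **Assumption B1:** All moments of $\mu$ are finite. For each $\delta>0$ there is $a_\delta>0$ such that every cell $Q_0$ of mass $a\in(0,a_\delta]$ starts a sequence of cells $Q_0,\dots,Q_m$ with
$$m\le a^{-\delta},\quad \mu(Q_i)\ge a^{1+\delta},\quad |z_{Q_i}-z_{Q_{i+1}}|\le\delta\sqrt{\log(1/a)},\quad \mu(Q_m)\ge2a.$$

(ii) **Assumption B2:** There are $\theta\in[0,\frac12)$, $a_0\in(0,1)$ and $\Lambda<\infty$ such that, for every cell $Q$ of mass $a\in(0,a_0]$, some cell $Q'$ satisfies
$$\mu(Q')\ge2a,\qquad |z_Q-z_{Q'}|\le\Lambda(\log(1/a))^\theta.$$

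B2 implies B1. This implication and the next two examples are verified in Appendix D.

**Example 1.** B2 holds for every compactly supported measure. It also holds whenever $\mathrm{Var}_\mu(v)\le C_P\,\mu(|\nabla v|^2)$ for all $v\in C_c^\infty$. This covers the densities of [2], log-concave densities and finite Gaussian mixtures.

**Example 2.** The density proportional to $e^{-|x|^\alpha}$ satisfies B1 for every $\alpha>0$, and B2 for $\alpha>2/3$.

## III. Convergence for an Arbitrary Distribution

**Potential formulation:** Let $\chi(x)=e^{-|x|^2/2\epsilon}$, so that $g(x,y)\ge\chi(x)\chi(y)$. Define the nonnegative kernels
$$S(x,dy)=\frac{g(x,y)-\chi(x)\chi(y)}{r(x)}\,\nu(dy),\qquad G=\sum_{j\ge0}S^j.$$
Below, $\Omega$ is any closed ball and $k\ge0$ is any integer.

**Proposition 1.** *Let $\mu$ be any probability measure and $h\in L^1(\mu)$.*

*(i) For $F\in L^1(\pi)$, the integral $TGF(x)$ converges absolutely for every $x$, and*
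$$\|TGF\|_{C^k(\Omega)}\le C\,\pi(|F|). \tag{2}$$
*If probability measures $\mu_N$ carried by $E$ converge weakly to $\mu$, then (2) holds for $\mu_N$ for all large $N$, with $C$ depending only on $\mu,\epsilon,k,\Omega$.*

*(ii) The function $\phi:=TGf+f$ solves (1) everywhere and satisfies $\nu(\chi\phi)=0$.*

*(iii) Every solution of (1) in $L^1(\pi)$ differs from $\phi$ by a constant.*

From now on, $\phi$ and $\phi_N$ denote these solutions. By (iii), $\phi_N$ is the solution of the linear system with its additive constant fixed by $\nu_N(\chi\phi_N)=0$. The gain does not depend on this choice.

**Convergence:** The difference $\phi_N-\phi$ is smooth even if $h$ is not, and its gradient is $\mathsf K_N-\mathsf K$.

**Theorem 1.** *Fix $\epsilon>0$. Let $\mu$ be any probability measure on $\mathbb R^d$ and $h\in L^1(\mu)$. Almost surely, for all $k$ and $\Omega$,*
$$\|\phi_N-\phi\|_{C^k(\Omega)}\to0,\qquad\|\mathsf K_N-\mathsf K\|_{C^k(\Omega)}\to0.$$
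*More generally, these limits hold for every sequence of probability measures $\mu_N$ carried by $E$ such that*
$$\mu_N\to\mu\quad\text{and}\quad h^\pm\mu_N\to h^\pm\mu\quad\text{weakly as finite measures.} \tag{3}$$

The algorithms in [2], [5], [6] use the forcing $\epsilon h$, as in (1). The theorem of [2] is written with $\int_0^\epsilon T^{(\tau)}h\,d\tau$, where $T^{(\tau)}$ has bandwidth $\tau$. That version is covered for $h$ of polynomial growth.

**Proposition 2.** *Suppose $|h(x)|\le C(1+|x|)^l$ and $\mu$ has a finite moment of order $l\ge0$. Replace $\epsilon h$ by $\int_0^\epsilon T^{(\tau)}h\,d\tau$ in (1), and by $\int_0^\epsilon T_N^{(\tau)}h\,d\tau$ in its empirical version, centring each as before. For i.i.d. particles, Theorem 1 and Theorem 3(ii) below remain true with $k=0$.*

## IV. Rate of Convergence

Let $H^m(\Omega)$ be the Sobolev space with respect to Lebesgue measure.

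**Theorem 2.** *Fix $\epsilon>0$. Suppose B1 holds and $h\in L^p(\mu)$ for some $p>4$. There is a map $z\mapsto\mathcal I_z$ with $\int\mathcal I_z\,\mu(dz)=0$ and $\int\|\mathcal I_z\|_{H^m(\Omega)}^2\,\mu(dz)<\infty$ for all $m$ and $\Omega$, such that*
$$\Big\|\mathsf K_N-\mathsf K-\frac1N\sum_{i=1}^N\mathcal I_{X^i}\Big\|_{H^m(\Omega)}=o_P(N^{-1/2}).$$
*Consequently, $\sqrt N(\mathsf K_N-\mathsf K)$ converges in law in $C^k(\Omega)$ to the centred Gaussian field with covariance $\int\mathcal I_z(x)\mathcal I_z(x')^\top\mu(dz)$.*

**Remark 1.** Formula (14) gives $\mathcal I$. The order $N^{-1/2}$ is exact unless $\mathcal I$ vanishes. The dependence of the constants on $\epsilon$ and $d$ is not tracked, and no claim is made about the limit $\epsilon\to0$.

## V. The Zero-Mean Normalization

The normalization in [2] is $\phi^\circ=\phi-\pi(\phi)/\pi(1)$, with $\phi_N^\circ$ defined likewise. It averages the solution over all particles, including the most isolated ones.

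**Theorem 3.** *Fix $\epsilon>0$ and let $h\in L^p(\mu)$ for some $p>2$.*

*(i) Under B1, $\phi\in L^1(\pi)$. Thus $\phi^\circ$ is the unique zero-mean solution of (1).*

*(ii) Under B2, $\|\phi^\circ_N-\phi^\circ\|_{C^k(\Omega)}\to0$ almost surely, for all $k$ and $\Omega$.*

*(iii) Let $\mu$ have density proportional to $e^{-|x|^\alpha}$ with $0<\alpha\le2/3$, and let $h(x)=|x|^2/(1+|x|^2)$. Almost surely, $\liminf_N\phi_N^\circ(x)=-\infty$ for every $x$.*

**Example 3.** Return to the densities of Example 2. In every dimension and at every bandwidth, the zero-mean solution is consistent for all bounded $h$ if and only if $\alpha>2/3$. The gain converges at the rate $N^{-1/2}$ for every $\alpha>0$.

**Remark 2.** For $h$ only in $L^2$, Theorem 1 gives convergence of the gain and of the solution up to its additive constant. Theorem 3(ii) needs slightly more integrability to control the zero-mean constant. The exponents $4$ and $2$ in Theorems 2 and 3 are not claimed to be optimal.

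## Appendix

After a dilation, $g(x,y)=e^{-|x-y|^2}$, $\chi(x)=e^{-2|x|^2}$, and the cells are unit cubes. The factor $\epsilon$ is absorbed into $h$, so $f=h-\hat h$. Write $u=T\phi$ and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The conjugate exponent of $p$ is $p'$. Positive constants $c,C$ may change from line to line.

### A. Proof of Proposition 1

For every probability measure $\mu$ and every $\kappa>0$,
$$\nu(Q)\le C\mu(Q)^{1/2},\quad\int g(x,y)^\kappa w(y)^2\mu(dy)\le C,\quad\mu\le\nu,\quad q\le r\le C,\quad n\le C, \tag{4}$$
where $C$ depends only on $d$ and $\kappa$. Indeed, $e^{-d}\mu(Q)\le q\le1$ on $Q$, and summation over cells gives the first four bounds. The last follows from $r(x)^2\le q(x)\int g(x,y)w(y)^2\mu(dy)$. The second bound is a standard device in distribution-free regression [12].

Put $s=\nu(\chi)\chi/r$ and $\eta=\chi\nu/\nu(\chi)$. Then
$$TF=SF+s\,\eta(F),\qquad S1=1-s,\qquad s\pi=\nu(\chi)^2\eta,$$
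and $S$ is symmetric with respect to $\pi$.

The decreasing limit $v$ of $S^j1$ satisfies $v=Sv$. By symmetry, $\pi(v)=\pi(v)-\pi(sv)$. Hence $v=0$ $\pi$-a.e., and then $v=Sv=0$ everywhere. Since $\sum_{i<j}S^is=1-S^j1$, we obtain
$$S^j1\downarrow0,\qquad Gs=1,\qquad GTs=GSs+\eta(s)\,Gs\le2. \tag{5}$$

**Lemma 1.** *Fix $R_0>0$ and let $\gamma(y)=\sup_{|x|\le R_0}g(x,y)$. There is a bounded set $B$ such that, for $y\in E$,*
$$\gamma(y)\le C\int_Bg(z,y)\,\mu(dz),\qquad G(\gamma/r)(y)\le C. \tag{6}$$
*For $\mu_N$ as in Proposition 1(i), the same bounds hold for all large $N$, with $B$ and $C$ depending only on $\mu$ and $R_0$.*

*Proof.* Let $E'=\{y\in E:|y|\ge2R_0+2\}$. The directions $y/|y|$, $y\in E'$, form a totally bounded set. So there are finitely many $z_j\in E'$ such that each $y\in E'$ satisfies $z_j\cdot y\ge\frac12|z_j||y|$ for some $j$.

For this $j$, let $z$ lie in the open unit ball $B_j$ about $z_j$, and let $|x|\le R_0$. Then $z\cdot y\ge R_0|y|\ge x\cdot y$, and therefore
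$$\frac{g(x,y)}{g(z,y)}=e^{|z|^2-|x|^2-2(z-x)\cdot y}\le e^{(|z_j|+1)^2}.$$
For $y$ in the bounded set $E\setminus E'$, the ratio is bounded for $z$ in any fixed unit ball $B_0$ centred in $E$.

Each $B_j$ has positive mass. Averaging over $z\in B_j$ gives the first bound with $B=\bigcup_jB_j$. By (4), $s\ge c$ on $B$ and $\mu\le\nu$, so $\gamma/r\le C\,Ts$ on $E$. The measures $S(y,\cdot)$ are carried by $E$, so (5) gives the second bound.

The constants depend on the measure only through $E$ and lower bounds for the masses of the $B_j$. By weak convergence, $\mu_N(B_j)\ge\mu(B_j)/2$ for large $N$. ∎

*Part (i).* Choose $R_0$ with $\Omega\subset\{|x|\le R_0-2\}$. Each $x$-derivative of $g(x,y)$ is bounded by a constant times $\sup_{|x'-x|\le1}g(x',y)$, hence by $C\gamma(y)$ near $\Omega$. By symmetry and Lemma 1,
$$\nu(\gamma\,G|F|)=\pi\big(|F|\,G(\gamma/r)\big)\le C\pi(|F|).$$
We may thus differentiate $\int g(x,y)GF(y)\,\nu(dy)$ under the integral sign. The function $r$ has bounded derivatives, and $r\ge q\ge c$ on $\Omega$. This proves (2) with the stated uniformity.

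*Part (ii).* By symmetry and (5), $\nu(\chi)^2\eta(Gf)=\pi(fGs)=\pi(f)=0$. Hence $Gf=SGf+f=TGf+f=\phi$ $\pi$-a.e. It follows that $T\phi=TGf$ everywhere, and both claims follow.

*Part (iii).* Let $\tilde\phi\in L^1(\pi)$ solve (1). Since $\eta\le C\pi$, we may subtract a constant so that $\eta(\tilde\phi)=0$. Then $\tilde\phi=\sum_{i<j}S^if+S^j\tilde\phi$ a.e., and $\pi(|S^j\tilde\phi|)\le\pi(|\tilde\phi|S^j1)\to0$. So $\tilde\phi=\phi$ a.e., and (1) gives equality everywhere. ∎

### B. Proof of Theorem 1

For i.i.d. particles, (3) holds almost surely by the strong law applied to a countable convergence-determining class. Assume (3).

The functions $q_N$ are uniformly Lipschitz, so $q_N\to q$ and $w_N\to w$ locally uniformly. Thus $\nu_N\to\nu$ vaguely. The bound $\nu_N(Q)\le C$ controls the tails of all integrands with Gaussian decay. Therefore $\nu_N(\chi)\to\nu(\chi)$, $r_N\to r$ in every $C^k(\Omega)$, and $n_N\to n$ boundedly and locally uniformly. In particular, $\pi_N\to\pi$ weakly and $\hat h_N\to\hat h$.

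Fix $x$ and define $\psi_N=G_N(g(x,\cdot)/r_N)$ and $\psi=G(g(x,\cdot)/r)$ on $E$. By Lemma 1, these functions are uniformly bounded for large $N$. They satisfy
$$r_N(y)\psi_N(y)=g(x,y)+\int\big(g(y,z)-\chi(y)\chi(z)\big)\psi_N(z)\,\nu_N(dz).$$
The right side is Lipschitz in $y$, uniformly in $N$. By Arzelà–Ascoli, every subsequence of $\psi_N$ has a further subsequence converging locally uniformly on $E$.

Any such limit $\psi'$ is bounded and solves $\psi'=g(x,\cdot)/r+S\psi'$, as does $\psi$. Hence $|\psi'-\psi|\le CS^j1\to0$. So $\psi_N\to\psi$ locally uniformly on $E$.

By symmetry, (3), and the tightness of $|h|\mu_N$ implied by (3),
$$r_N(x)u_N(x)=\int\psi_Nn_N(h-\hat h_N)\,d\mu_N\longrightarrow\int\psi\, n\,(h-\hat h)\,d\mu=r(x)u(x).$$
Thus $u_N\to u$ pointwise. By (2), the $u_N$ are eventually bounded in $C^{k+1}(\Omega)$, so the convergence holds in $C^k(\Omega)$. Finally, $\phi_N-\phi=u_N-u+\hat h-\hat h_N$. ∎

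### C. Proof of Proposition 2

Call the two forcings $h_\infty$ and $h_N$. Almost surely there is $R\ge1$ with $\mu_N(|y|\le R)\ge\frac12$ for all $N$. Put $D=|x|+R$. Then $r_N^{(\tau)}(x)\ge\frac12e^{-D^2/4\tau}$. On $\{|y-x|\ge2D\}$ it follows that
$$T_N^{(\tau)}(x,dy)\le2e^{-|x-y|^2/8\tau}\,\nu_N^{(\tau)}(dy).$$
By (4), $\nu_N^{(\tau)}$ gives mass at most $C$ to each cube of side $2\sqrt\tau$. Hence $|T_N^{(\tau)}h(x)|\le C(1+|x|)^l$, uniformly in $N$ and $\tau\le\epsilon$.

For each $\tau$, $T_N^{(\tau)}h\to T^{(\tau)}h$ locally uniformly. This follows from (3) and the local uniform convergence of $w_N^{(\tau)}$ and $r_N^{(\tau)}$, with the cube bound controlling tails and $x$-derivatives. Dominated convergence in $\tau$ gives $h_N\to h_\infty$ locally uniformly.

Almost surely, $(1+|x|)^l$ is uniformly integrable under the $\mu_N$, so $\mu_N(|h_N-h_\infty|)\to0$. Apply Theorem 1 to $h_\infty$, and (2) to the centred difference $h_N-h_\infty$.

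The proof of Theorem 3(ii) uses only two facts about the forcing: $u_N\to u$ locally uniformly, and its $L^p(\mu_N)$ norms are bounded. Both hold here, because B2 gives moments of all orders. ∎

### D. Verification of the Examples

*B2 implies B1.* Take $m=1$. Starting from $Q$, at most $\log_2(1/\mu(Q))$ applications of B2 lead to one of the finitely many cells of mass above $a_0$. Hence
$$|z_Q|\le C\big(1+\log(1/\mu(Q))\big)^{3/2}, \tag{7}$$
and all moments are finite.

*Example 1.* A compact support meets finitely many cells, so B2 is vacuous for small $a_0$.

Assume the Poincaré inequality. Let $Q$ have mass $a$, and put $b(t)=\mu(|x-z_Q|\le t)$ and $\ell=4\sqrt{C_P}$. Take a smooth cutoff $v$ equal to $1$ for $|x-z_Q|\le t$ and to $0$ for $|x-z_Q|\ge t+\ell$, with $|\nabla v|\le2/\ell$. If $b(t+\ell)\le\frac12$, then
$$b(t)/2\le\mathrm{Var}_\mu(v)\le b(t+\ell)/4.$$
Thus $b(\sqrt d+j\ell)\ge\min(\frac12,2^ja)$. This ball meets at most $C_1j^d$ cells. Fix $j\ge1$ with $2^j\ge2C_1j^d$. If $a\le2^{-j-1}$, one of these cells has mass at least $2a$. This is B2 with $\theta=0$.

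*Example 2.* For $\alpha\ge1$ the density is log-concave, and every log-concave probability measure satisfies a Poincaré inequality [13].

For $\alpha<1$, we have $\log\mu(Q)=-c|z_Q|^\alpha+O(1)$. From a distant cell of mass $a$, follow the radial segment inward for a length $\lambda|z_Q|^{1-\alpha}$, which is of order $(\log(1/a))^{1/\alpha-1}$. Every cell met has mass at least $ca$. If the constant $\lambda$ is large, the last has mass at least $2a$. This proves B1, and also B2 when $1/\alpha-1<\frac12$. ∎

### E. Energy Estimates

For bounded $v,v'$, write $\Delta v=v(x)-v(y)$ and
$$\mathcal E(v,v')=\pi\big(v'(I-S)v\big)=\tfrac12\iint\Delta v\,\Delta v'\,(g-\chi\otimes\chi)\,d\nu\,d\nu+\pi(svv'). \tag{8}$$
Put $\mathcal E(v)=\mathcal E(v,v)$. Then
$$\mathcal E(v)=\tfrac12\iint(\Delta v)^2g\,d\nu\,d\nu+\nu(\chi v)^2,\qquad\mathcal E(v)\ge\pi(sv^2)\ge\mu(\chi)\mu(\chi v^2). \tag{9}$$
The next lemma takes the place of a spectral gap.

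**Lemma 2.** *Under B1, for each $t\in[1,4/3)$ and all bounded $v$,*
$$\|v\|_t^2\le C\,\mathcal E(v).$$
*The constant depends only on $t$, $d$, one of the numbers $a_\delta$, and an upper bound for one moment of $\mu$.*

*Proof.* Fix $\delta\le1/100$ with $t(\frac34+\delta)<1$.

First, $\ell=\sqrt{\log(1/q)}$ is 1-Lipschitz (cf. [14]). Indeed, Jensen's inequality for the probability measure $g(x,y)\mu(dy)/q(x)$ gives
$$|\nabla q|/q\le2\big(\mathsf E\log(1/g)\big)^{1/2}\le2\big(\log\mathsf E(1/g)\big)^{1/2}=2\ell.$$

For a cell of positive mass, let $|v|_Q^2=\mu(v^21_Q)/\mu(Q)$. The triangle inequality in $L^2(Q\times Q')$ and (9) give
$$|v|_Q\le|v|_{Q'}+\Big(\frac{2\mathcal E(v)}{\mathfrak c(Q,Q')}\Big)^{1/2},\qquad\mathfrak c(Q,Q')=\mu(Q)\mu(Q')\inf_{Q\times Q'}\frac{g(x,y)}{\sqrt{q(x)q(y)}}. \tag{10}$$

Let $Q_0$ have mass $a\in(0,a_\delta]$, and put $L=\log(1/a)$. By decreasing $a_\delta$, assume $L$ is large in terms of $\delta$ and $d$. Call a cell *shadowed* if it contains a point where $q\ge a^{1-\delta}$. Follow the sequence from B1 until it ends or first reaches a shadowed cell.

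*A step from an unshadowed cell $Q_i$.* Points of $Q_i$ and $Q_{i+1}$ are within $2\delta\sqrt L$ of each other. So $\ell\ge(1-3\delta)\sqrt L$, and hence $q\le a^{1-6\delta}$, on both cells. Therefore
$$\mathfrak c(Q_i,Q_{i+1})\ge a^{2+2\delta}a^{4\delta^2}a^{-(1-6\delta)}\ge a^{1+9\delta}.$$

*A jump from a shadowed cell $Q_i$.* Let $x\in Q_i$ have $b=q(x)\ge a^{1-\delta}$. Cells of mass below $2a$ contribute at most $Ca$ to $q(x)$. Points farther than $\sqrt L$ from $x$ contribute at most $a$. Together these contributions are at most $b/2$. So some cell $Q'$ within distance $\sqrt L$ of $x$ satisfies
$$\mu(Q')\ge2a,\qquad\mu(Q')\sup_{y\in Q'}g(x,y)\ge c\,bL^{-d/2}.$$
The oscillations of $\log g$ on $Q_i\times Q'$ and of $\log q$ on $Q_i$ are at most $C\sqrt L$. Using $q\le1$ on $Q'$, we get
$$\mathfrak c(Q_i,Q')\ge a^{1+\delta}b^{1/2}e^{-C\sqrt L}\ge a^{3/2+\delta}.$$

Thus at most $a^{-\delta}$ steps and at most one jump lead to a cell $Q'$ of mass at least $2a$. By (10),
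$$|v|_{Q_0}\le|v|_{Q'}+3a^{-3/4-\delta}\mathcal E(v)^{1/2}.$$
Iterate until the mass exceeds $a_\delta$. The errors are bounded by a geometric series. By Markov's inequality the final cell lies in a fixed ball, so (9) bounds its norm by $C\mathcal E(v)^{1/2}$.

Hence $|v|_Q\le C\mu(Q)^{-3/4-\delta}\mathcal E(v)^{1/2}$ for every cell of positive mass. Since $\pi\le C\mu$,
$$\|v\|_t^t\le C\,\mathcal E(v)^{t/2}\sum_Q\mu(Q)^{1-t(3/4+\delta)}.$$
The exponent is positive, so a sufficiently high moment of $\mu$ bounds the sum. ∎

Define the local energy $e_Q(v)=\int_Q\nu(dx)\int(\Delta v)^2g(x,y)\,\nu(dy)$.

**Lemma 3.** *Assume B1 and let $F\in L^p(\pi)$.*

*(a) If $p>2$, there is $\beta=\beta(p)>1$ with $\|GF\|_\beta\le C\|F\|_p$. The constant has the same uniformity as in Lemma 2.*

*(b) If $p>4$, then $\sum_Qe_Q(GF)^{1/2}<\infty$.*

*Proof.* We use the classical test functions of Moser and Stampacchia. It suffices to treat $F\ge0$. The bounded functions $v=\sum_{i<j}S^i(F\wedge j)$ increase to $GF$ and satisfy $(I-S)v\le F$. By Fatou's lemma, it suffices to obtain bounds independent of $j$.

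(a) Since $p'<2$, choose $\lambda>\frac12$ with $\lambda p'<1$. Then choose $t\in[1,4/3)$ with $\beta:=t(\lambda+1)/2>1$. For $a,b\ge0$,
$$(a-b)(a^\lambda-b^\lambda)\ge\frac{4\lambda}{(\lambda+1)^2}\big(a^{(\lambda+1)/2}-b^{(\lambda+1)/2}\big)^2.$$
Lemma 2, (8) and Hölder's inequality now give
$$\|v\|_\beta^{\lambda+1}\le C\mathcal E(v^{(\lambda+1)/2})\le C\mathcal E(v,v^\lambda)\le C\pi(Fv^\lambda)\le C\|F\|_p\|v\|_\beta^\lambda.$$

(b) Fix $p_1\in(4,p)$ and let $v_M=(v-M)^+$ for $M\ge1$. By (8),
$$\mathcal E(v_M)\le\mathcal E(v,v_M)\le\|F1_{v>M}\|_{p_1}\|v_M\|_{p_1'}.$$
Since $p_1'<4/3$, Lemma 2 gives $\mathcal E(v_M)\le C\|F1_{v>M}\|_{p_1}^2$. By (a), $\pi(v>M)\le C/M$, so Hölder's inequality gives $\mathcal E(v_M)\le CM^{-\kappa}$ with $\kappa=2/p_1-2/p>0$. Writing $v=v\wedge M+v_M$, we obtain
$$e_Q(v)\le2M^2\pi(Q)+CM^{-\kappa}.$$
Take $M=\mu(Q)^{-1/4}$. Then $e_Q(v)$ is at most a constant times a fixed positive power of $\mu(Q)$. Under B1, all such powers are summable. ∎

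### F. Proof of Theorem 2

**Step 1: An error identity.** Define $AF=\nabla TG(F-\hat F)$. By (2), $A:L^1(\pi)\to C^m(\Omega)$ is bounded. Almost surely, the norms of $A_N:L^1(\pi_N)\to C^m(\Omega)$ are eventually bounded by a deterministic constant.

Put $D_N=T_N\phi-T\phi$. Then $(I-T_N)(\phi_N-\phi)=D_N+\hat h-\hat h_N$, and the left side has zero mean under $\pi_N$. Proposition 1(iii), applied to $\mu_N$, gives
$$\mathsf K_N-\mathsf K=\nabla D_N+A_ND_N. \tag{11}$$
Set $Y(x,y)=g(x,y)(\phi(y)-u(x))w(y)$ and $\omega_j=w_N(X^j)/w(X^j)$. Then
$$\int Y(x,y)\,\mu(dy)=0,\qquad r_N(x)D_N(x)=\frac1N\sum_jY(x,X^j)\,\omega_j.$$

**Step 2: The random weights.** Condition on $X^j$ and one other particle, and write $q=q(X^j)$. Let $U$ be the sum of $g(X^j,X^i)$ over the remaining $N-2$ particles. Then $1+U\le Nq_N(X^j)\le2+U$. The summands lie in $[0,1]$ and have mean $q$, so convexity gives
$$\mathsf E\frac1{1+U}=\int_0^1\mathsf E\,t^U\,dt\le\int_0^1(1-q+qt)^{N-2}dt\le\frac1{(N-1)q}.$$
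Thus $\mathsf E\omega_j^2\le N/(N-1)$ and $\mathsf E\omega_j^{-2}\le1+2/(Nq)$. Since $(\omega-1)^2\le\omega^2-2+\omega^{-2}$, the conditional expectations satisfy
$$\mathsf E\,\omega_j^2\le2,\qquad\mathsf E(\omega_j-1)^2\le4w(X^j)^2/N. \tag{12}$$

**Step 3: The tails.** Define
$$\sigma(x)^2=\int g(x,y)^{7/4}(\phi(y)-u(x))^2w(y)\,\nu(dy).$$
For $x\in Q$, we have $q(y)\ge\mu(Q)e^{-(|x-y|+\sqrt d)^2}\ge c\mu(Q)g(x,y)^{3/2}$. Hence $\nu(Q)g(x,y)^{3/4}w(y)\le C$.

The number $u(x)$ is the mean of $\phi$ under $T(x,\cdot)$, so the mean square deviation from $u(x)$ is at most that from $\phi(x)$. Therefore
$$\nu(\sigma1_Q)^2\le\nu(Q)\,\nu(\sigma^21_Q)\le Ce_Q(\phi).$$
By Lemma 3(b), $\nu(\sigma)<\infty$. Also $\nu(1+|f|)\le C\sum_Q\mu(Q)^{1/2-1/p}<\infty$. By Cauchy–Schwarz and (4) with $\kappa=1/4$,
$$\|Y(x,\cdot)\|_{L^2(\mu)}\le\sigma(x),\qquad\int|Y(x,y)|w(y)\,\mu(dy)\le C\sigma(x).$$

For a Borel set $V$, exchangeability gives
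$$\mathsf E\,\pi_N(|D_N|1_V)=\mathsf E\Big[1_V(X^1)w(X^1)\,\omega_1\Big|\frac1N\sum_jY(X^1,X^j)\omega_j\Big|\Big].$$
Split the sum into three parts.

- Since $Y(x,x)=f(x)w(x)$ and $Nq_N(X^1)\ge1$, the term $j=1$ contributes at most $\int_V|f|\min(1,2/(Nq))\,d\mu\le\sqrt{2/N}\,\nu(|f|1_V)$.
- Given $X^1$, the terms $Y(X^1,X^j)$, $j\ne1$, are independent and centred. By Cauchy–Schwarz and (12), they contribute at most $\sqrt{2/N}\,\nu(\sigma1_V)$.
- By (12), $\mathsf E[\omega_1|\omega_j-1|\mid X^1,X^j]\le CN^{-1/2}w(X^j)$. So the terms $Y(X^1,X^j)(\omega_j-1)$, $j\ne1$, contribute at most $CN^{-1/2}\nu(\sigma1_V)$.

Altogether,
$$\sqrt N\,\mathsf E\,\pi_N(|D_N|1_V)\le C\,\nu\big((|f|+\sigma)1_V\big). \tag{13}$$

**Step 4: Linearization on a ball.** Let $\mathcal H=H^m(\Omega)$, and take $\gamma$ as in the proof of Proposition 1(i). Then
$$\|Y(\cdot,y)\|_{\mathcal H}\le\bar Y(y):=C\gamma(y)(1+|\phi(y)|)w(y).$$
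The first bound in (6) gives $\gamma w^2\le C$ on $E$. It also gives
$$\nu(\gamma\phi^2)\le C\sum_{Q\cap B\neq\emptyset}e_Q(\phi)+C\sup_Bu^2<\infty.$$
Hence $\mu(\bar Y^2)\le\mu(\bar Y^2w)<\infty$. Since $\nu(1)<\infty$, also $\mu(\bar Yw)<\infty$.

We claim that, in $\mathcal H$,
$$\frac1N\sum_jY(\cdot,X^j)(\omega_j-1)=-\frac12\int Y(\cdot,y)\frac{q_N(y)-q(y)}{q(y)}\,\mu(dy)+o_P(N^{-1/2}).$$
In both the sum and the integral, the part from $\{|y|>R\}$ has expected norm at most $CN^{-1/2}\mu(\bar Yw1_{|y|>R})$. This follows from (12) and $\mathrm{Var}\,q_N(y)\le q(y)/N$. It therefore suffices to treat $\{|y|\le R\}$ for fixed $R$.

On this ball, $q_N$ is an average of bounded i.i.d. elements of $H^d$, so $\sup|q_N-q|=O_P(N^{-1/2})$. Uniformly over the particles in the ball,
$$\omega_j-1=-\frac{q_N-q}{2q}(X^j)+O_P(N^{-1}).$$
The remaining discrepancy is
$$-\frac12\iint1_{|y|\le R}\,Y(\cdot,y)\frac{g(y,z)}{q(y)}\,(\mu_N-\mu)(dy)\,(\mu_N-\mu)(dz).$$
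This is a degenerate V-statistic. Its kernel has norm at most $C_R\bar Y(y)$, which is in $L^2(\mu)$. Expanding the square shows that its second moment is $O(N^{-2})$, which proves the claim.

Define
$$J(x,z)=Y(x,z)-\frac12\int Y(x,y)\frac{g(y,z)}{q(y)}\,\mu(dy),\qquad\mathcal I_z=(\nabla+A)\frac{J(\cdot,z)}{r}. \tag{14}$$
Then $\int J(x,z)\mu(dz)=0$. The kernel $g(y,z)/q(y)$ has $\mu$-integral $1$ in $z$ and at most $C$ in $y$. Schur's test gives
$$\int\|J(\cdot,z)\|_{\mathcal H}^2\,\mu(dz)<\infty,\qquad\|J(x,\cdot)\|_{L^2(\mu)}\le C\sigma(x).$$
By Minkowski's inequality, $z\mapsto\|J(\cdot,z)/r\|_{L^1(\pi)}$ has $L^2(\mu)$ norm at most $C\nu(\sigma)$. As $m$ is arbitrary, $\mathcal I$ is centred and square integrable in every $H^m(\Omega)$.

Let $\bar D_N=N^{-1}\sum_jJ(\cdot,X^j)/r$. The claim and the convergence $r_N\to r$ in $C^m(\Omega)$ give $D_N=\bar D_N+o_P(N^{-1/2})$ in every $H^m(\Omega)$. The bound on $J(x,\cdot)$ gives
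$$\sqrt N\,\mathsf E\,\pi(|\bar D_N|1_V)\le C\nu(\sigma1_V). \tag{15}$$

**Step 5: Conclusion.** Let $0\le\zeta_R\le1$ be continuous, equal to $1$ on $\{|x|\le R\}$, and supported in $\Omega_R=\{|x|\le R+1\}$. Condition (3) holds for all bounded continuous functions once $\mu_N\to\mu$ weakly. So, by Theorem 1, the operators $F\mapsto A_N(\zeta_RF)$ on $C(\Omega_R)$ almost surely converge pointwise to $F\mapsto A(\zeta_RF)$. Their norms are eventually bounded, so the convergence is uniform on compact sets.

The sequence $\sqrt N\bar D_N$ is bounded in probability in $H^d(\Omega_R)$, hence tight in $C(\Omega_R)$. Therefore
$$A_N(\zeta_RD_N)-A(\zeta_R\bar D_N)=o_P(N^{-1/2}).$$
By (13) and (15), the terms $\sqrt NA_N((1-\zeta_R)D_N)$ and $\sqrt NA((1-\zeta_R)\bar D_N)$ vanish in probability as $N\to\infty$ and then $R\to\infty$. Thus (11) becomes
$$\mathsf K_N-\mathsf K=(\nabla+A)\bar D_N+o_P(N^{-1/2}),$$
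which is the asserted expansion. The central limit theorem in the Hilbert space $H^m(\Omega)$, with $m>k+d/2$, and the Sobolev embedding complete the proof. ∎

### G. Proof of Theorem 3

*Part (i)* follows from Lemma 3(a) and Proposition 1(iii).

*Part (ii).* We first show that, almost surely, $\mu_N$ satisfies B2 for all large $N$, with constants independent of $N$.

By (7), for $t\le\frac12$ at most $C(\log(1/t))^{2d}$ cells have mass above $t$. Summing dyadically, the cells of mass at most $t$ have total mass at most $Ct(\log(1/t))^{2d}$. Put
$$t_N=N^{-1}(\log N)^{-2d-2},\qquad\tau_N=N^{-1}(\log N)^2.$$
The probability that $X^N$ lies in a cell of mass at most $t_N$ is summable, and $t_N$ decreases to $0$. So, almost surely, for large $N$ all cells occupied by $X^1,\dots,X^N$ have mass above $t_N$. By Bernstein's inequality and Borel–Cantelli, almost surely for large $N$,
$$|\mu_N(Q)-\mu(Q)|\le\tfrac12\max(\mu(Q),\tau_N)\quad\text{whenever }\mu(Q)>t_N.$$

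Let $0<a=\mu_N(Q)\le a_0/12$ and $b=\max(\mu(Q),\tau_N)$. Then $a\le3b/2$ and, for large $N$, $6b\le a_0$. Apply B2 for $\mu$ repeatedly until a cell $Q'$ with $\mu(Q')\ge6b$ is reached. Then $\mu_N(Q')\ge3b\ge2a$. There are two cases.

- If $\mu(Q)\ge\tau_N$, at most three steps are needed, each of length at most $C(\log(1/a))^\theta$.
- Otherwise at most $C\log\log N$ steps are needed, each of length at most $C(\log N)^\theta$. In this case $\log(1/a)\ge\frac12\log N$.

In both cases $|z_Q-z_{Q'}|\le C(\log(1/a))^{\theta'}$ for any fixed $\theta'\in(\theta,\frac12)$. This is B2 for $\mu_N$.

By the strong law, each moment of $\mu_N$ and $\mu_N(|h|^p)$ are bounded in $N$. Lemma 3(a) therefore applies uniformly for large $N$, and
$$\|u_N\|_{L^\beta(\pi_N)}\le\|\phi_N\|_{L^\beta(\pi_N)}\le C.$$
Also $u_N\to u$ locally uniformly and $\pi_N\to\pi$ weakly. Since $\beta>1$, uniform integrability gives
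$$\pi_N(\phi_N)=\pi_N(u_N)\to\pi(u)=\pi(\phi).$$
Together with Theorem 1, this proves (ii).

*Part (iii).* The function $h$ tends at infinity to a limit larger than $\hat h$. Moreover $\hat h_N\to\hat h$, and on each fixed ball $s_N$ is eventually bounded below by a positive constant. Hence $f_N\ge c-Cs_N$ for large $N$. By (5), $\phi_N\ge c\,G_N1-C$ on the particles. Since $\phi_N(x)$ and $\pi_N(1)$ converge, it suffices to prove that $\limsup_N\pi_N(G_N1)=\infty$ almost surely.

The tail $P(t)=\mu(|x|>t)$ is asymptotic to $Ct^{d-\alpha}e^{-ct^\alpha}$. Define $R_N$ by $P(R_N)=1/N$, so that $R_N\asymp(\log N)^{1/\alpha}$, and put $\Delta_N=\sqrt{3\log N}$. Because $\alpha\le2/3$,
$$(R_N+\Delta_N)^\alpha-R_N^\alpha\le\alpha R_N^{\alpha-1}\Delta_N=O\big((\log N)^{3/2-1/\alpha}\big)=O(1).$$
Thus $P(R_N+\Delta_N)\ge c/N$.

Let $\mathcal A_N$ be the event that one of the first $N$ particles has norm above $R_N+\Delta_N$ and all the others have norm at most $R_N$. For large $N$,
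$$\mathsf P(\mathcal A_N)=NP(R_N+\Delta_N)(1-1/N)^{N-1}\ge c.$$
So $\mathcal A_N$ occurs infinitely often with positive probability. By the Hewitt–Savage zero-one law, this probability is one.

On $\mathcal A_N$, let $X^i$ be the outlier and write $\nu_j=\nu_N(\{X^j\})$. The particles are almost surely distinct. For $j\ne i$ we have $g(X^i,X^j)\le N^{-3}$ and $\nu_j\le N^{-1/2}$. Also $q_N(X^i)\le2/N$, so $r_N(X^i)\ge\nu_i\ge(2N)^{-1/2}$. Consequently $\pi_N(\{X^i\})\ge1/(2N)$, and
$$1-S_N(X^i,\{X^i\})\le\frac{\sum_{j\ne i}g(X^i,X^j)\nu_j}{\nu_i}+\chi(X^i)^2\le\frac{\sqrt2}{N^2}+\frac1{N^{12}}\le\frac2{N^2}.$$
Keeping only the paths that stay at $X^i$ gives $G_N1(X^i)\ge N^2/2$. Hence $\pi_N(G_N1)\ge N/4$ on $\mathcal A_N$, which completes the proof. ∎
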